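# Sparse principal subspaces in one pass and linear memory: Minimax accuracy after a polynomial burn-in, without the spiked model

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the $d$-dimensional principal subspace of a $p\times p$ covariance matrix from a stream of sub-Gaussian observations. The subspace involves at most $s$ variables and is separated by an eigengap, and the covariance is otherwise arbitrary. Given bounds on these parameters and on the noise level, our algorithm makes one pass, stores $O(dp)$ numbers, and needs no initial estimate. It attains the minimax rate (for $s\ge 2d$ and $p\ge s^2$) after a burn-in of $\tilde O(s^5\kappa^7)$ observations, where $\kappa$ is the ratio of the largest eigenvalue to the gap. With a larger polynomial burn-in, its running time is also subquadratic in $p$. We do not determine the smallest possible burn-in.

The analysis also shows that correlation matrices admit a faster rate than general covariance matrices, and we prove a matching lower bound in an explicit parameter range. In that range, over Gaussian correlation matrices with given sparsity and gap, Fantope projection and selection is minimax optimal for bounded $d$, and within a factor $\log p$ in sample size for every $d$.

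## 1 Introduction

Sparse principal components analysis is meant for data with many variables, where a $p\times p$ matrix may be too large to store. Under the spiked covariance model this is not a serious obstacle. The relevant variables have inflated variances, so diagonal thresholding [2] finds them with $p$ running sums.

Vu, Cho, Lei and Rohe [1] removed the spiked model. Their Fantope projection and selection (FPS) estimator requires only an eigengap and a sparse principal projection $\Pi$. All variances may be equal, and the irrelevant variables may be correlated in any way. However, FPS optimizes over $p\times p$ matrices. To our knowledge, every later estimator of this generality stores such a matrix, stores a batch of complete observations, or needs a sample size proportional to the trace of the covariance. Kumar and Sarkar [5] asked whether minimax accuracy is possible in one pass, with linear memory and linear time per observation.

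We show that one pass and linear memory suffice. Let $\Sigma$ be the covariance matrix and suppose that

$$
\lambda_1(\Sigma)\le\lambda,\qquad \lambda_d(\Sigma)-\lambda_{d+1}(\Sigma)\ge\delta,\qquad \max_j\,[(I-\Pi)\Sigma]_{jj}\le\nu ,
\tag{1}
$$

and that $\Pi$ has at most $s$ nonzero rows. Put $\kappa=\lambda/\delta$. Our estimator stores $O(dp)$ numbers, however large $s$ and $\kappa$ are, and has Frobenius error at most $\varepsilon$ after

$$
n= C\,\frac{\lambda\nu}{\delta^2}\cdot\frac{s(d+\log p)}{\varepsilon^2}+\tilde O(s^5\kappa^7)
\tag{2}
$$

observations. One may always take $\nu=\lambda_{d+1}$. The first term is then the minimax sample size of [3] when $s\ge2d$ and $p\ge s^2$, including its dependence on the eigenvalues. For a correlation matrix one may instead take $\nu=1$, which can be smaller by a factor of order $s/d$.

The contributions are the following.

1. We give a one-pass, polynomial-time estimator with $O(dp)$ memory that satisfies (2) for sub-Gaussian data and every $d$ (Theorem 3.2). It takes $d,s,\lambda,\delta,\nu$ as inputs.
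2. We prove matching upper and lower bounds for correlation matrices when $3/2\le\lambda\le s/(3d)$, $\delta\le\lambda/6$, $p\ge s^2$ and $\varepsilon$ is small (Theorem 3.3). When only sparsity and gap are specified, FPS does not lose the factor $\sqrt{s/d}$ discussed in [1] (Corollary 3.1).
3. We extend the method to Kendall's tau, with polynomial but not minimax sample size (Corollary 3.2).
4. We reduce the running time to $O(ndp)+p^{7/4+\eta}\,\mathrm{poly}(s,\kappa,\log(p/\varepsilon))$, with the same memory and a larger polynomial burn-in (Theorem 4.1).

All proofs are in Appendix A.

**Related work** For $d=1$, Kumar and Sarkar [5] threshold Oja's iteration in $O(p)$ memory. They need $n$ at least of order $\sum_{j\ge2}\lambda_j/\delta$, which is typically proportional to $p$. The streaming method of [10] needs a warm start, and online FPS [11] uses $p^2$ memory. In the batch setting, [4] refines FPS by truncated orthogonal iteration.

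The closest algorithm is that of Kumar, Sarkar, Tian and Zhang [6]. They restart the truncated power method [7] from coordinate vectors and recover one vector of a sparse leading eigenspace of a general covariance. Our search step uses their restart idea. We add a way to run the restarts in linear memory, and a repair step that recovers the whole subspace. Fast algorithms for a single sparse direction also appear in [12].

We borrow thresholded orthogonal iteration from [8], the analysis of noisy power steps from [9], variance reduction from [15], and fast correlation search from [16]. Rank-based upper bounds for sparse PCA that match the rate for covariance matrices are given in [17].

Two known lower bounds put (2) in context. Detecting a sparse spike with $M$ bits requires $nM\gtrsim p^{0.99}/s$ [13], so memory cannot be far below linear at our sample sizes. Finding one very weakly correlated Gaussian pair requires $nM=\tilde\Omega(p^2/\delta^2)$ [14], so some burn-in term is unavoidable.

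**Notation** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. If $V$ has orthonormal columns, then $f(V):=\|(I-\Pi)V\|_F$. The matrix $\operatorname{orth}(W)$ is an orthonormal basis of the range of $W$. Put $L=\log(2p\kappa/\varepsilon)$; the symbol $\tilde O$ hides fixed powers of $L$. Constants $C,c>0$ depend only on the sub-Gaussian constant and may change from line to line. Memory is counted in stored numbers and time in arithmetic operations.

## 2 Sparse subspace estimation from a stream

In this section and in Sections 3.1 and 3.2, the data are rescaled so that $\lambda=1$. Thus $\delta=1/\kappa$.

Let $\mathcal S_\tau$ replace each row $z$ of a matrix by $(1-2\tau/\|z\|)_+\,z$. A **$\tau$-product** of $M$ with $U$ is any matrix

$$
\mathcal S_\tau(\widehat Z)\quad\text{with}\quad\|\widehat Z-MU\|_{2,\infty}\le\tau .
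$$

Each such product is computed from fresh observations. Set

$$
\zeta_0=\frac{\delta^2}{300\sqrt s},\qquad \ell=\lceil CL/\delta\rceil .
$$

**Algorithm 1.** Start with an empty matrix $V$. For $d'=d,d-1,\dots,1$, put $Q=I-VV^T$ and perform steps 1–3.

1. **Search.** For each level $\omega=2^kd'/(2s)\le1$, $k=0,1,\dots$, draw $F_\omega=\lceil CL^2p\omega/d'\rceil$ coordinate vectors independently and uniformly. From each, run $\ell$ steps of
$$
w\leftarrow\text{a $\tau$-product of $Q\Sigma Q$ with $u$},\qquad u\leftarrow w/\|w\|,
\tag{3}
$$
with $\tau=\delta\sqrt\omega/(24\sqrt s)$. A run stops if $w=0$. Among all steps of all runs, keep the input $u$ that produced the largest $\|w\|$.
2. **Amplify.** From that $u$, run $\ell$ more steps of (3) with $\tau=\delta^2/(600\sqrt s)$.
3. **Repair.** Append the column $Qu/\|Qu\|$ to $V$. Then, $\ell$ times, replace $V$ by $\operatorname{orth}(W)$, where $W$ is a $\tau$-product of $\Sigma$ with $V$ and $\tau=\delta\zeta_0/(48\sqrt s)$.

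When $V$ has $d$ columns, perform step 4 and return $\widehat\Pi=VV^T$.

4. **Refine.** For $\zeta=\zeta_0,\zeta_0/2,\dots$, while $\zeta>\varepsilon/2$, run the following epoch. Put $V_0=V$ and $Q_0=I-V_0V_0^T$. Accumulate $G=SV_0$, where $S$ is the sample covariance of $N_\zeta$ observations. Then repeat $\lceil2/\delta\rceil$ times
$$
V\leftarrow\operatorname{orth}\Big(\mathcal S_\tau\big(GV_0^TV+S'Q_0V\big)\Big),\qquad \tau=\frac{\delta\zeta}{96\sqrt s},
\tag{4}
$$
where each $S'$ is the sample covariance of $N'$ fresh observations.

If $i$ epochs remain, counting the current one, the batch sizes are

$$
N_\zeta=\Big\lceil\frac{Cs(d+\log p+i)}{\delta^2}\Big(1+\frac{\nu}{\zeta^2}\Big)\Big\rceil,\qquad N'=\Big\lceil\frac{Cs(d+L)}{\delta^2}\Big\rceil .
$$

The matrices $Q$, $S$ and $S'$ are never formed, so steps 2–4 need only $O(dp)$ running sums. Step 1 is the obstacle. It has at least $p/s$ runs, and performing them one after another would take a number of observations proportional to $p$.

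Two facts remove the obstacle. First, $\|Q\Sigma Qu\|\le1$, so a $\tau$-product has at most $\tau^{-2}$ nonzero entries, however dense $\Sigma$ is. Second, storing $N$ values of each of $2B$ linear functions of the data gives $B^2$ sample covariances. With $B$ proportional to $p$, the number of batches does not grow with $p$.

**Lemma 2.1** (Parallel runs). *Let $m\ge dp$ and $N=\lceil CL/\tau^2\rceil$. Under Assumption 1 below, $F$ runs of $\ell$ steps of (3), started at coordinate vectors, can be performed with $O(m)$ memory and at most*

$$
\ell N\Big(1+\frac{2FN}{m}\Big)\Big(1+\frac{2pN}{m}\Big)
$$

*observations. The failure probability is at most $pF\ell e^{-C'L}$, where $C'$ can be made arbitrarily large by increasing $C$.*

## 3 Theory

**Assumption 1** (Sub-Gaussian data). *The observations are i.i.d. copies of a mean-zero vector $X$ with covariance $\Sigma$, and $\mathbb E\exp(u^TX)\le\exp(K^2u^T\Sigma u/2)$ for all $u$.*

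**Assumption 2** (Spectrum). *The bounds (1) hold with $\delta>0$.*

**Assumption 3** (Sparsity). *The nonzero rows of $\Pi$ lie in a set $J$ with $|J|\le s\le p$.*

### 3.1 Thresholding and the principal subspace

Thresholding may change $\Sigma u$ by a large amount, since that vector need not be close to sparse. Outside $J$, however, the change can only reduce the distance to the principal subspace.

**Lemma 3.1** (Shrinkage). *Let $\|\widehat Z-Z\|_{2,\infty}\le\tau$ and $W=\mathcal S_\tau(\widehat Z)$. Then $\|W\|_F\le\|Z\|_F$, and $W$ has at most $\|Z\|_F^2/\tau^2$ nonzero rows. For every orthogonal projection $P$ supported on $J\times J$,*

$$
\|P(W-Z)\|_F\le3\tau\sqrt s,\qquad \|(I-P)W\|_F\le\|(I-P)Z\|_F+3\tau\sqrt s .
$$

The next lemma needs no gaps among the top $d$ eigenvalues, even if $V$ has fewer than $d$ columns. This is why the repair step can stop deflation errors from accumulating.

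**Lemma 3.2** (Contraction). *Let $V$ have at most $d$ orthonormal columns, with $f(V)\le\xi\le\delta/4$. Suppose that*

$$
\|\widehat Z-\Sigma V-Y\|_{2,\infty}\le\tau\le\frac{\delta\xi}{48\sqrt s},\qquad \|Y\|\le\frac\delta{16},\qquad \|(I-\Pi)Y\|_F\le\frac{\delta\xi}{16}.
$$

*Then $W=\mathcal S_\tau(\widehat Z)$ has full column rank and $f(\operatorname{orth}(W))\le(1-\delta/2)\xi$.*

### 3.2 Deterministic error

Given $V$, let $\Pi'$ be the projection onto the orthogonal complement of $\operatorname{range}(\Pi V)$ within $\operatorname{range}(\Pi)$. Call a search *well seeded* if, at some level $\omega$, it starts a run at a vector $e_j$ with $\Pi'_{jj}\ge\omega$.

**Theorem 3.1** (Global convergence). *Under Assumptions 2 and 3, suppose that every product in steps 1–3 has its stated accuracy and that every search is well seeded. Then $f(V)\le\zeta_0$ after each repair step.*

### 3.3 Statistical properties

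**Theorem 3.2** (One pass and linear memory). *Let Assumptions 1–3 hold, with $d,s,\lambda,\delta,\nu,K$ given. Let $0<\varepsilon\le1$ and $b\ge d$. Algorithm 1 can be run in one pass and polynomial time, with $O(bp)$ memory and*

$$
n\le C\,\frac{\lambda\nu\,s(d+\log p)}{\delta^2\varepsilon^2}+\tilde O\Big(\kappa^7\Big[\frac{s^5}{b^2}+\frac{s^4}{b}+d^2s^2\Big]\Big)
$$

*observations. Its output satisfies $\|\widehat\Pi-\Pi\|_F\le\varepsilon$ with probability at least $1-p^{-2}$.*

Taking $b=d$ gives (2). Taking $b=s^2$ gives a burn-in of $\tilde O(s^2)$ for bounded $d$ and $\kappa$. That is the order required by FPS, obtained here without a semidefinite program.

**Correlation matrices** Both $\Pi\Sigma$ and $(I-\Pi)\Sigma$ are positive semidefinite, so (1) holds with $\nu=\min(\lambda_{d+1},\max_j\Sigma_{jj})$. For standardized variables, the factor $\lambda_1\lambda_{d+1}$ in the usual rate can therefore be replaced by $\lambda_1$. This is sharp.

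**Theorem 3.3** (Minimax sample size for correlation matrices). *Let $\mathcal C$ be the set of correlation matrices satisfying Assumptions 2 and 3 with $\nu=1$.*

*(a) Let $\Sigma\in\mathcal C$, let Assumption 1 hold, and let $\varepsilon\le1$. Let $\widehat\Pi$ maximize $\langle S,P\rangle$ over rank-$d$ projections $P$ with at most $s$ nonzero rows. Then $\|\widehat\Pi-\Pi\|_F\le\varepsilon$ with probability at least $1-p^{-2}$ whenever*

$$
n\ge C\,\frac{\lambda s(d+\log p)}{\delta^2\varepsilon^2}.
$$

*(b) Let $3/2\le\lambda\le s/(3d)$, $\delta\le\lambda/6$ and $\varepsilon\le c$. Suppose an estimator has Frobenius error at most $\varepsilon$ with probability at least $3/4$ under $\mathcal N(0,\Sigma)$ for every $\Sigma\in\mathcal C$. Then*

$$
n\ge c\,\frac{\lambda s\,(d+\log(ep/s))}{\delta^2\varepsilon^2}.
$$

The estimator in (a) is an exhaustive search. Algorithm 1 attains the same bound, apart from its burn-in.

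**Kendall's tau** Let $\widehat T_{ij}=\sin(\pi\hat\tau_{ij}/2)$, where $\hat\tau$ is the sample Kendall's tau matrix. For Gaussian or transelliptical data, $\widehat T$ estimates the latent correlation matrix. By [1, Corollary 3.4], if $n\ge\log p$, then FPS applied to $\widehat T$ has Frobenius error at most $8\sqrt2\pi(s/\delta)\sqrt{\log p/n}$ with probability at least $1-2/p^2$. This bound does not involve $\lambda_1$, so it should be compared with Theorem 3.3(b) at $\lambda=s/(3d)$.

**Corollary 3.1** (Optimality of FPS). *Let $s\ge5d$, $p\ge s^2$, $\delta\le s/(18d)$ and $\varepsilon\le c$. Consider all Gaussian distributions whose covariance is a correlation matrix with gap at least $\delta$ and sparsity at most $s$. On this class, the sample size that FPS with input $\widehat T$ needs for error $\varepsilon$ with probability $3/4$ is at most $C\min(d,\log p)$ times the minimax sample size.*

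The restriction on $\delta$ is mild, since every matrix in the class has $\lambda_d\le s/d$. The corollary does not conflict with planted clique lower bounds, which concern classes where $\lambda_1$ is bounded.

Kendall's tau can also be used in the stream.

**Corollary 3.2.** *Suppose the observations are i.i.d. transelliptical, and their latent correlation matrix satisfies Assumptions 2 and 3 with $\lambda=s$. For $\varepsilon\le1$, put $H=(sL/(\varepsilon\min(\delta,1)))^C$. A one-pass algorithm with $H$ observations and $O(dp+H)$ memory has Frobenius error at most $\varepsilon$ with probability at least $1-p^{-2}$.*

## 4 A subquadratic algorithm

The implementation in Lemma 2.1 evaluates a number of covariances that is quadratic in $p$, and thresholding discards almost all of them. The method of Valiant and of Karppa, Kaski and Kohonen [16] finds the large ones without evaluating the rest. It requires that few pairs have intermediate correlation, which here follows from $\|Q\Sigma Qu\|\le1$. Applying it in tiles preserves linear memory.

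**Theorem 4.1.** *Fix $0<\eta\le1/4$. Under the hypotheses of Theorem 3.2, the same error guarantee holds in one pass with $O(dp)$ memory,*

$$
n\le C\,\frac{\lambda\nu\,s(d+\log p)}{\delta^2\varepsilon^2}+(s\kappa L)^{C_\eta}
$$

*observations, and time $O(ndp)+p^{7/4+\eta}(s\kappa L)^{C_\eta}$. Here $C_\eta$ depends only on $\eta$ and $K$.*

## 5 Discussion

Leaving the spiked model does not force more than linear memory, a sample size that is polynomial in the dimension, or a loss in the limiting rate. Theorem 4.1 also meets the $O(ndp)$ time requirement of [5] once $n\ge p^{3/4+\eta}(s\kappa L)^{C_\eta}$. Meeting it for $n=\mathrm{polylog}(p)$ would give a near-linear-time algorithm for finding one correlated pair among $p$ variables.

The main limitation is the burn-in. At linear memory it exceeds the $s^2\kappa^2\log p$ observations that suffice for FPS, and we have not shown that its exponents are optimal. The algorithm also needs its parameters as inputs and assumes exact sparsity.

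## A Appendix

We use one standard consequence of Bernstein's inequality and a net argument. Let $U,U'$ be fixed matrices with at most $r$ columns, and let $S$ be the average of $XX^T$ over $N\ge r+t$ observations, where $t\ge1$. With probability at least $1-e^{-t}$,

$$
\|U'^T(S-\Sigma)U\|\le C\,\|\Sigma^{1/2}U'\|\,\|\Sigma^{1/2}U\|\sqrt{(r+t)/N}.
\tag{5}
$$

Every batch is fresh, so (5) applies conditionally on the past. We rescale to $\lambda=1$, except in the proofs of Theorem 3.3 and Corollary 3.1.

*Proof of Lemma 2.1.* Suppose $N\le m$ and put $B=\lfloor m/N\rfloor\ge m/(2N)$. Process the runs in groups of at most $B$, finishing one group before starting the next. Split the coordinates into $\lceil p/B\rceil$ blocks of size at most $B$.

To perform one step for a group, read a window of $N$ observations for each block. During the window, store $u^TQX$ for every current iterate $u$ in the group, and $(QX)_j$ for every $j$ in the block. This takes $2BN\le2m$ numbers. At the end of the window, compute the sample covariances one at a time, threshold each, and keep the nonzero results.

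By (5), each sample covariance is within $\tau$ of $(Q\Sigma Qu)_j$, except with probability $e^{-C'L}$. When all are accurate, an entry survives only if $|(Q\Sigma Qu)_j|>\tau$. Each iterate then has at most $\tau^{-2}\le N$ nonzero entries, and the group's iterates fit in $O(m)$ memory. The algorithm aborts if this limit is exceeded. The number of observations is $\ell N\lceil F/B\rceil\lceil p/B\rceil$, which satisfies the stated bound.

If $N>m$, perform one run at a time with $p$ running sums. This takes $\ell NF\le\ell N\cdot FN/m$ observations. ∎

*Proof of Lemma 3.1.* For each row $j$,

$$
\|W_j\|=(\|\widehat Z_j\|-2\tau)_+\le(\|Z_j\|-\tau)_+,\qquad \|W_j-Z_j\|\le3\tau .
$$

The first inequality gives the first two claims.

Let $W^\circ$ agree with $Z$ on the rows in $J$ and with $W$ elsewhere. Then $\|W-W^\circ\|_F\le3\tau\sqrt s$, $PW^\circ=PZ$ and $\|W^\circ\|_F\le\|Z\|_F$. By Pythagoras, $\|(I-P)W^\circ\|_F\le\|(I-P)Z\|_F$. The triangle inequality finishes the proof. ∎

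*Proof of Lemma 3.2.* Apply Lemma 3.1 with $Z=\Sigma V+Y$ and $P=\Pi$. Since $\Pi$ commutes with $\Sigma\succeq0$,

$$
\|(I-\Pi)W\|_F\le(\lambda_{d+1}+\delta/8)\,\xi\le(\lambda_d-7\delta/8)\,\xi .
$$

Also $\sigma_{\min}(\Pi V)\ge\sqrt{1-\xi^2}\ge1-\delta/16$. Hence

$$
\sigma_{\min}(W)\ge\sigma_{\min}(\Pi W)\ge\lambda_d(1-\delta/16)-\delta/16-3\tau\sqrt s\ge\lambda_d-\delta/4>0 .
$$

The quantity $f(\operatorname{orth}(W))$ is at most the ratio of these two bounds. That ratio is at most $(1-\delta/2)\xi$, because $\lambda_d\le1$. ∎

*Proof of Theorem 3.1.* Assume inductively that $f(V)\le\zeta_0$ before a search. Let $P=\Pi-\Pi'$ be the projection onto $\operatorname{range}(\Pi V)$. It has the same rank as $V$, and $PV=\Pi V$. Therefore

$$
\Pi'V=0,\qquad \|VV^T-P\|=\|(I-P)V\|\le\zeta_0 .
$$

Put $A=(I-P)\Sigma(I-P)$, so that $\|Q\Sigma Q-A\|\le2\zeta_0$. The matrix $A$ is block diagonal with respect to the ranges of $P$, $\Pi'$ and $I-\Pi$. Its spectra on these ranges lie in $\{0\}$, $[\lambda_d,1]$ and $[0,\lambda_{d+1}]$ respectively. With $\gamma=3\tau\sqrt s+2\zeta_0$, Lemma 3.1 shows that each step of (3) satisfies

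$$
\|\Pi'w\|\ge\lambda_d\|\Pi'u\|-\gamma,\qquad \|(I-\Pi')w\|\le\lambda_{d+1}\|(I-\Pi')u\|+\gamma,
\tag{6}
$$

$$
\|w\|\le\|Q\Sigma Qu\|\le\|\Pi'u\|+\lambda_{d+1}+2\zeta_0 .
\tag{7}
$$

*Search.* Consider a run at level $\omega$ that starts with $\|\Pi'u\|\ge\sqrt\omega$. Since $\omega\ge1/(2s)$, we have $\gamma\le\delta\sqrt\omega/4$. Suppose every step of this run has $\|w\|<\lambda_d-\delta/2$. By (6) and induction, $w$ is never zero, and each step multiplies $\|\Pi'u\|$ by at least

$$
\frac{\lambda_d-\delta/4}{\lambda_d-\delta/2}\ge1+\frac\delta4 .
$$

After $\ell$ steps $\|\Pi'u\|$ would exceed $1$, which is impossible. So the largest $\|w\|$ in the search is at least $\lambda_d-\delta/2$. By (7), the selected vector satisfies $\|\Pi'u\|\ge\delta/2-2\zeta_0\ge\delta/4$, whichever run it came from.

*Amplify.* Now $\gamma\le\delta^2/200+\delta^2/150\le\delta^2/68$. Put $T(u)=\|(I-\Pi')u\|/\|\Pi'u\|$, which is initially at most $4/\delta$.

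Suppose $T(u)\le\theta$ with $\delta/16\le\theta\le4/\delta$. Then $a=\|\Pi'u\|\ge(1+\theta^2)^{-1/2}$, so $a\ge\delta/5$ and $a\theta\ge\delta/17$. It follows that $\gamma/a\le(\delta/4)\min(1,\theta)$. By (6),

$$
T(w)\le\frac{\lambda_{d+1}+\delta/4}{\lambda_d-\delta/4}\,\theta\le(1-\delta/2)\,\theta .
$$

After $\ell$ steps, $T(u)\le\delta/16$.

*Repair.* Since $\Pi'Q=\Pi'$ and $\|Qu\|\le1$, the new column $u'=Qu/\|Qu\|$ satisfies $\|\Pi'u'\|\ge\|\Pi'u\|$. Hence $\|(I-\Pi)u'\|\le\delta/16$, and $f([V,u'])\le\zeta_0+\delta/16\le\delta/4$.

Apply Lemma 3.2 at step $t=0,1,\dots$ with $Y=0$ and $\xi=\max\{\zeta_0,(1-\delta/2)^t\delta/4\}$. After $\ell$ steps, $f(V)\le\zeta_0$. ∎

*Proof of Theorem 3.2.* We verify the hypotheses of Theorem 3.1 round by round, and then analyze step 4.

*Seeds.* The diagonal of $\Pi'$ has at most $s$ nonzero entries. They lie in $[0,1]$ and sum to $d'$. Those below $d'/(2s)$ contribute at most $d'/2$. The others fall into at most $\log_2(4s)$ intervals $[\omega,2\omega)$. So some level has at least $d'/(4\omega\log_2(4s))$ indices with $\Pi'_{jj}\ge\omega$. The $F_\omega$ draws miss all of them with probability at most $e^{-C'L}$.

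*Steps 1–3.* Use Lemma 2.1 with $m=bp$. At each level,

$$
N=\tilde O\Big(\frac{s}{\delta^2\omega}\Big)=\tilde O\Big(\frac{s^2}{\delta^2d'}\Big),\qquad \frac{F_\omega N}{p}=\tilde O\Big(\frac{s}{\delta^2}\Big).
$$

Summing over the levels and over $d'$, the searches use

$$
\tilde O\big(\delta^{-7}s^2(1+s/b)(1+s^2/b)\big)=\tilde O\big(\delta^{-7}[s^2+s^4/b+s^5/b^2]\big)
$$

observations. By (5), a product in step 2 or 3 needs $C(d+L)/\tau^2=\tilde O(ds^2\delta^{-6})$ observations. There are $2d\ell$ such products, for a total of $\tilde O(d^2s^2\delta^{-7})$.

*Step 4.* Suppose an epoch starts with $f(V_0)\le\zeta$. Since $V_0$ has $d$ columns, $\|V_0V_0^T-\Pi\|\le\zeta$. Write

$$
G=\Sigma V_0+V_0E_1+E_2,\qquad E_1=V_0^T(S-\Sigma)V_0,\qquad E_2=Q_0(S-\Sigma)V_0 .
$$

For every $j$,

$$
\|\Sigma^{1/2}Q_0e_j\|\le\|\Sigma^{1/2}(I-\Pi)e_j\|+\zeta\le\sqrt\nu+\zeta .
$$

Apply (5) with $t=10(\log p+i)$. By the choice of $N_\zeta$, except with probability $(p+1)e^{-t}$,

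$$
\|E_1\|\le\delta/32,\qquad \|E_2\|_{2,\infty}\le\tau/2 .
$$

Suppose the current iterate has $f(V)\le\xi$, where $\zeta/2\le\xi\le\zeta$. The matrix thresholded in (4) equals

$$
\Sigma V+Y+E_2V_0^TV+(S'-\Sigma)Q_0V,\qquad Y=V_0E_1V_0^TV .
$$

Here $\|Y\|\le\delta/32$ and $\|(I-\Pi)Y\|_F\le\delta\zeta/32\le\delta\xi/16$. The rows of $E_2V_0^TV$ have norm at most $\tau/2$. These bounds hold for every orthonormal $V$, so the dependence of $V$ on $G$ is harmless.

Next, $\|Q_0V\|\le\|Q_0\Pi\|+\|(I-\Pi)V\|\le2\zeta$, and $S'$ is independent of $V$ and $V_0$. By (5) and the choice of $N'$, the rows of $(S'-\Sigma)Q_0V$ have norm at most $\tau/2$, except with probability $e^{-C'L}$. So Lemma 3.2 applies at every step, and the epoch ends with $f(V)\le\zeta/2$.

At termination, $\|\widehat\Pi-\Pi\|_F=\sqrt2f(V)\le\varepsilon$. There are $O(L)$ epochs, and $\zeta>2^{i-2}\varepsilon$ when $i$ of them remain. Step 4 therefore uses at most

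$$
\frac{C\nu s}{\delta^2\varepsilon^2}\sum_{i\ge1}4^{-i}(d+\log p+i)+\tilde O(ds\delta^{-3})
$$

observations. Undoing the rescaling turns $\nu/\delta^2$ into $\lambda\nu/\delta^2$.

The failure probabilities $(p+1)e^{-10(\log p+i)}$ sum to less than $p^{-2}/2$. The remaining events number at most a fixed power of $e^L$, so their total probability is also below $p^{-2}/2$ when $C'$ is large. ∎

*Proof of Theorem 3.3.* (a) Put $E=S-\Sigma$, $\Delta=\widehat\Pi-\Pi$ and $\Pi^\perp=I-\Pi$, and write $\Pi=VV^T$. The curvature lemma [1, Lemma 3.1] states that $\frac\delta2\|\Delta\|_F^2\le-\langle\Sigma,\Delta\rangle$. Since $\langle S,\Delta\rangle\ge0$, we get $\frac\delta2\|\Delta\|_F^2\le\langle E,\Delta\rangle$.

Split $\Delta$ into four blocks using $\Pi$ and $\Pi^\perp$. All four are supported on the same set of at most $2s$ variables. The blocks $-\Pi\Delta\Pi$ and $\Pi^\perp\Delta\Pi^\perp$ are positive semidefinite, and each has trace $\|\Delta\|_F^2/2$. Let $\alpha$ be the supremum of $|u^TEu|$ over $2s$-sparse unit vectors. Then

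$$
\frac\delta2\|\Delta\|_F^2\le\alpha\|\Delta\|_F^2+2\sqrt{2s}\,\|\Pi^\perp EV\|_{2,\infty}\|\Delta\|_F .
\tag{8}
$$

By (5) with $\nu=1$, we have $\|\Pi^\perp EV\|_{2,\infty}\le C\sqrt{\lambda(d+\log p)/n}$, except with probability $p^{-2}/2$.

To bound $\alpha$ we use the deviation inequality of [19]. Let $A$ have $n$ independent isotropic sub-Gaussian rows, and let $\mathcal T$ have Gaussian width $w$ and radius $r$. With probability at least $1-2e^{-t}$,

$$
\sup_{x\in\mathcal T}\big|\,\|Ax\|-\sqrt n\,\|x\|\,\big|\le C(w+r\sqrt t).
$$

Take the rows to be the observations whitened on the range of $\Sigma$, and let $\mathcal T$ be the image of the $2s$-sparse unit vectors under $\Sigma^{1/2}$. Since $\Sigma$ has unit diagonal, $w\le C\sqrt{s\log p}$. A top eigenvector is supported on $J$, so $r^2\le\lambda_1\le\min(\lambda,s)$. With $t=C\log p$,

$$
\alpha\le C\sqrt{\lambda s\log p/n}+Cs\log p/n\le\delta/4 .
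$$

Substituting both bounds into (8) proves (a).

(b) Put

$$
g=\lfloor2\lambda/3\rfloor,\qquad\theta=\delta/g,\qquad k=\lfloor s/g\rfloor-2d,\qquad q=\lfloor p/g\rfloor-2d .
$$

The hypotheses give $g\ge\lambda/3$, $\theta\le1/2$, $k\ge s/(3g)$ and $q/k\ge\max\{1,p/(3s)\}$. For $Z\in\mathbb R^{q\times d}$ with $\|Z\|_F\le1$ and at most $k$ nonzero rows, define

$$
U_Z=\begin{pmatrix}(I-Z^TZ)^{1/2}\\ Z\end{pmatrix},\qquad B_Z=\begin{pmatrix}I_d&\theta U_Z^T\\ \theta U_Z&I_{d+q}\end{pmatrix}.
$$

The matrix $U_Z$ has orthonormal columns. So $B_Z$ has unit diagonal, eigenvalues $1\pm\theta$ of multiplicity $d$ each, and all other eigenvalues equal to $1$. Its principal subspace is spanned by the columns of $(I_d,\ U_Z^T)^T$.

Draw a vector from $\mathcal N(0,B_Z)$, repeat each coordinate $g$ times, and pad to dimension $p$ with independent standard normals. The covariance $\Sigma_Z$ is a correlation matrix with $\lambda_1=g(1+\theta)\le\lambda$, gap $g\theta=\delta$ and sparsity at most $g(2d+k)\le s$. Hence $\Sigma_Z\in\mathcal C$.

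Repetition preserves Frobenius distances between principal projections. Their off-diagonal blocks give

$$
\|\Pi_Z-\Pi_{Z'}\|_F\ge\|Z-Z'\|_F/\sqrt2 .
$$

Repetition also preserves Kullback–Leibler divergence. The spectrum of $B_Z$ lies in $[1/2,3/2]$, and $\|U_Z-U_0\|_F\le2\|Z\|_F$. So the divergence between two of these laws, for $n$ observations, is at most

$$
Cn\|B_Z-B_{Z'}\|_F^2\le Cn\theta^2(\|Z\|_F+\|Z'\|_F)^2 .
$$

Apply the Varshamov–Gilbert lemma [20] to sign matrices on $k$ fixed rows, and its sparse version to $k$-sparse vectors in one column. Keep the larger packing and rescale it. This gives $M\ge2$ matrices with $\|Z\|_F\le C\varepsilon\le1$, pairwise distances at least $3\varepsilon$, and

$$
\log M\ge ck\,(d+\log(eq/k)).
$$

Their projections are more than $2\varepsilon$ apart, so the estimator identifies $Z$ with probability at least $3/4$. Fano's inequality, or Pinsker's inequality when $M=2$, gives $n\theta^2\varepsilon^2\ge c\log M$. Finally, $k/\theta^2=g^2k/\delta^2\ge\lambda s/(9\delta^2)$ and $\log(eq/k)\ge c\log(ep/s)$. ∎

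*Proof of Corollary 3.1.* Theorem 3.3(b) applies with $\lambda=s/(3d)$. Since $p\ge s^2$, every estimator needs $n\ge cs^2(1+d^{-1}\log p)/(\delta\varepsilon)^2$. For FPS, $Cs^2\log p/(\delta\varepsilon)^2$ observations suffice. The ratio is at most $C\min(d,\log p)$. ∎

*Proof of Corollary 3.2.* Run steps 1–3 on $\Sigma/s$, with $\zeta_0$ replaced by $\min(\zeta_0,\varepsilon/2)$, and omit step 4. The proof of Theorem 3.1 and the argument for the seeds are unchanged.

By Lemma 3.1, all iterates have polynomially many nonzero rows, where polynomial refers to $s$, $L$, $1/\delta$ and $1/\varepsilon$. So every entry of every required product has the form $a^T\Sigma a'/s$, where $a,a'$ have norm at most $1$ and at most $k$ nonzero entries, with $k$ polynomial. Replacing $\Sigma$ by $\widehat T$ changes such an entry by at most $k\max_{ij}|\widehat T_{ij}-\Sigma_{ij}|$.

For $N$ observations, $\mathbb P(|\widehat T_{ij}-\Sigma_{ij}|>t)\le2e^{-cNt^2}$ [18; 1, Section 3.3]. Hence $N=Cdk^2L/\tau^2$ gives row accuracy $\tau$. In the windows of Lemma 2.1, store the raw coordinates on the supports of $a$ and $a'$, and take $B=\max\{1,\lfloor p/(kN)\rfloor\}$. The memory is $O(dp+kN)$, and the number of windows remains polynomial. ∎

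*Proof of Theorem 4.1.* Steps 2–4 take $O(dp)$ time per observation on average, so only the search changes. Below, polynomial means at most $(s\kappa L)^{C_\eta}$. Put

$$
R=C_\eta\sqrt L,\qquad\tau'=\frac{\tau}{2R^2},\qquad\rho=(\tau')^{\lceil1/(2\eta)\rceil},\qquad N=\lceil C_\eta L/\rho^2\rceil .
$$

If $N>p$, then $p$ is itself polynomial and the original implementation suffices. Otherwise use the windows of Lemma 2.1 with this $N$ and with $B=\lfloor p/N\rfloor$. There are polynomially many windows, and filling them takes $O(dp)$ time per observation.

*Reduction to a correlation search.* Outside an event of probability $e^{-C'L}$, all stored values are at most $R$ in absolute value, and all sample covariances have error at most $\rho$. Divide the stored values by $R$. This gives vectors $x_a\in[-1,1]^N$ for the runs and $y_j\in[-1,1]^N$ for the coordinates. Put $c_{aj}=x_a^Ty_j/N$.

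It suffices to find every pair with $|c_{aj}|\ge\tau'$. Any other pair has true covariance at most $\tau/2+\rho\le\tau$ in absolute value, so it can be estimated by zero.

Call a pair *large* if $|c_{aj}|>\rho$. Its true covariance then exceeds $(R^2-1)\rho\ge\rho$ in absolute value. Since $\|Q\Sigma Qu\|\le1$, there are at most $B/\rho^2\le p$ large pairs.

*Testing a cell.* Let $r$ be the least integer with $h:=(\tau')^r\le p^{-\eta/2}$. Then $r=O(\log p)$, $h\ge\tau'p^{-\eta/2}$ and $\rho^r\le p^{-1/4}$. Put

$$
g=\lfloor hp^{1/4}/40\rfloor,\qquad D=\lceil\sqrt p\rceil .
$$

If $g=0$, then $p$ is again polynomial. Otherwise split both lists of vectors into groups of size at most $g$. A *cell* is a pair of groups $(\mathcal G,\mathcal H)$, one from each list.

Draw independent signs $\sigma_a,\sigma'_j$, and $D$ independent uniform tuples $I\in[N]^r$. Write $x^I=\prod_{i=1}^r x(I_i)$, and define

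$$
\Gamma_{\mathcal G\mathcal H}=\frac1D\sum_I\Big(\sum_{a\in\mathcal G}\sigma_ax_a^I\Big)\Big(\sum_{j\in\mathcal H}\sigma'_jy_j^I\Big).
$$

Given the signs, its mean is $\mu=\sum_{a,j}\sigma_a\sigma'_jc_{aj}^r$. Averaging over signs and tuples, $\mathbb E(\Gamma-\mu)^2\le g^2/D\le(h/40)^2$.

If the cell has no large pair, then $\mathbb E\mu^2\le g^2\rho^{2r}\le(h/40)^2$. Chebyshev's inequality gives $\mathbb P(|\Gamma|\ge h/2)\le1/200$.

If the cell has a pair with $|c_{aj}|\ge\tau'$, fix all signs except $\sigma_a$ and $\sigma'_j$. The average of $\sigma_a\sigma'_j\mu$ over their four values is $c_{aj}^r$. So $|\mu|\ge h$ for at least one of the four, and $\mathbb P(|\Gamma|\ge h/2)\ge1/4-1/400$.

Repeat the test $C_\eta L$ times, and flag a cell if $|\Gamma|\ge h/2$ in at least one eighth of the repetitions. By Hoeffding's inequality, except with probability $e^{-C'L}$, every cell containing a required pair is flagged, and every flagged cell contains a large pair. Examining all flagged cells directly takes $O(pg^2N)=O(p^{3/2}N)$ time.

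*Time and memory.* Process the cells in tiles of $D\times D$, and examine the flagged cells of each tile before moving on. In one repetition, the statistics of a tile are the entries of a product of two $D\times D$ matrices. Forming these matrices takes $O(D^2gr)=O(p^{5/4}\log p)$ time. A recursive bilinear algorithm with exponent below $5/2$ [21] multiplies them in $O(p^{5/4})$ time and $O(D^2)=O(p)$ memory.

There are $O(p/g^2)=O(p^{1/2+\eta}/\tau'^2)$ tiles. Each window therefore takes $p^{7/4+\eta}$ time, up to a polynomial factor. All products have the required accuracy, so the error analysis of Theorem 3.2 applies unchanged. ∎
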